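# A short direct proof of Hölder stability for parametric vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dai, Duy and Tam recently stated a Hölder estimate for the approximate solution map of a parametric weak vector equilibrium problem, for tolerances bounded away from zero. They assume local solvability, bounded convex constraint sets, uniformly Hölder data, cone-lower level quasiconcavity and cone-convexlikeness. We prove this estimate with one application of the Hölder inequality for the data and one convex combination. The proof gives explicit constants and needs no convexlikeness, compactness, case distinction or subdivision of parameter segments. Examples show that the exponents are optimal when those of the data lie in $(0,1]$, and that the scalarized theorem used in the original argument fails under its stated assumptions. The short proof therefore also closes a gap.

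**Key words:** Vector equilibrium problem, approximate solution, Hölder continuity, lower level quasiconcavity

## INTRODUCTION

Optimization problems, variational inequalities and Nash games can all be written as equilibrium problems [6]. When the data depend on parameters, one wants to bound the displacement of the solution set in terms of the perturbation. For approximate solutions, such bounds are available without uniqueness. They were obtained under concavity assumptions in [2, 9] for scalar problems and in [3] for vector problems. Set-valued versions are studied in [1, 4, 8, 12].

The main theorem of Dai, Duy and Tam [7, Theorem 3.2] replaces concavity by the weaker cone-lower level quasiconcavity. Their argument, the only earlier one we know for this theorem, starts with linearly scalarized problems. The tolerance and the two parameters are varied separately, and each parameter requires two cases and a partition of a segment. The vector problem is then recovered through a weak\* compactness argument and a representation of its solution set that requires convexlikeness.

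Our purpose is to prove the theorem without these steps. We move an approximate solution to the perturbed problem, letting its tolerance grow, and then restore the tolerance by averaging with a more accurate solution. All perturbations are handled together.

The ingredients are known. Averaging with a strictly feasible point is Robinson's device for convex error bounds [10]. It also underlies the stability of $\varepsilon$-minimizers of convex functions due to Attouch and Wets [5] (see [11, Theorem 7.69]). In [7], the averaging appears in Step 1 of the proof of Theorem 3.1, and the passage between constraint sets in Step 3, both in scalarized form. Our contribution is to apply them directly to the vector problem under lower level quasiconcavity, in an order that makes the rest of that proof unnecessary. We have not examined the proofs in [1, 4, 8, 12], and we claim no priority for avoiding linear scalarization as such.

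Section 2 fixes the problem and the definitions. Section 3 contains the proof, a comparison with [7], and the examples.

## PRELIMINARIES

Let $X$, $Y\ne\{0\}$, $\Lambda$ and $M$ be normed spaces, and let $A\subset X$ be nonempty. Let $C\subset Y$ be a pointed closed convex cone with nonempty interior, and fix $e\in\operatorname{int}C$. The data are a map $f:A\times A\times M\to Y$ and a set-valued map $K:\Lambda\rightrightarrows A$ whose values are nonempty, bounded and convex. The problem with parameters $(\lambda,\mu)$ is

**(WEP):** find $x\in K(\lambda)$ with $f(x,y,\mu)\notin-\operatorname{int}C$ for every $y\in K(\lambda)$.

Its set of approximate solutions with tolerance $\varepsilon\ge0$ is
$$S(\varepsilon,\lambda,\mu):=\{x\in K(\lambda): f(x,y,\mu)+\varepsilon e\notin-\operatorname{int}C\ \ \forall y\in K(\lambda)\}.$$
We compare nonempty subsets of $X$ in the Hausdorff distance
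$$\mathcal H(P,Q):=\max\Big\{\sup_{p\in P}d(p,Q),\ \sup_{q\in Q}d(q,P)\Big\}.$$

Since $\operatorname{int}C+C\subset\operatorname{int}C$, we have
$$u\notin-\operatorname{int}C,\quad v-u\in C\quad\Longrightarrow\quad v\notin-\operatorname{int}C. \tag{1}$$
In particular, $S(\varepsilon,\lambda,\mu)$ increases with $\varepsilon$.

All Hölder constants and exponents below are positive.

**Definition 2.1.** Let $U\subset\Lambda$ and $D\subset A\times A\times M$.

(a) $K$ is *$m,\alpha$-Hölder continuous on $U$* if, for all $\lambda_1,\lambda_2\in U$ and $x_1\in K(\lambda_1)$, some $x_2\in K(\lambda_2)$ satisfies $\|x_1-x_2\|\le m\|\lambda_1-\lambda_2\|^\alpha$.

(b) $f$ is *$(l_1,\alpha_1,l_2,\alpha_2,h,\beta)$-Hölder continuous on $D$* (with respect to $C$ and $e$) if, for all $(x_1,y_1,\mu_1),(x_2,y_2,\mu_2)\in D$,
$$f(x_2,y_2,\mu_2)-f(x_1,y_1,\mu_1)+\big(l_1\|x_1-x_2\|^{\alpha_1}+l_2\|y_1-y_2\|^{\alpha_2}+h\|\mu_1-\mu_2\|^\beta\big)e\in C.$$

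Condition (b) concerns all pairs of points of $D$, which is how it is used in [7]. Example 3.6 shows that a merely local condition would not suffice.

**Definition 2.2** ([7, Definition 2.3]). A map $g$ from a convex set $\Omega$ to $Y$ is *$C$-lower level quasiconcave* if, for all $a,b\in\Omega$ and $t\in[0,1]$,
$$g(a),g(b)\notin-\operatorname{int}C\quad\Longrightarrow\quad g(ta+(1-t)b)\notin-\operatorname{int}C.$$

The remaining notions are needed only for the comparison with [7]. Put
$$B_e^*:=\{\xi\in Y^*:\langle\xi,e\rangle=1,\ \langle\xi,c\rangle\ge0\ \ \forall c\in C\}.$$
This set is nonempty, by separation of $0$ from $\operatorname{int}C$. For $\xi\in B_e^*$, let
$$S_\xi(\varepsilon,\lambda,\mu):=\{x\in K(\lambda):\langle\xi,f(x,y,\mu)\rangle+\varepsilon\ge0\ \ \forall y\in K(\lambda)\}.$$
A map $g:\Omega\to Y$ is *$C$-convexlike* if $g(\Omega)+C$ is convex. For convex $\Omega$, it is *$C$-concave* if $g(ta+(1-t)b)-tg(a)-(1-t)g(b)\in C$ for all $a,b\in\Omega$ and $t\in[0,1]$.

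## HÖLDER CONTINUITY OF APPROXIMATE SOLUTION MAPS

We first prove the estimate under weaker assumptions than those of [7], and then check that it contains the main theorem of that paper.

**Theorem 3.1.** *Let $\bar\varepsilon>0$, and let $U$ and $V$ be open neighborhoods of $\lambda_0\in\Lambda$ and $\mu_0\in M$. Suppose that $S(\bar\varepsilon/2,\lambda,\mu)\neq\emptyset$ for all $(\lambda,\mu)\in U\times V$, and that*

*(i) $K$ is $m,\alpha$-Hölder continuous on $U$;*

*(ii) for all $(\lambda,\mu)\in U\times V$ and $y\in K(\lambda)$, the map $(x,\varepsilon)\mapsto f(x,y,\mu)+\varepsilon e$ is $C$-lower level quasiconcave on $K(\lambda)\times(0,+\infty)$;*

*(iii) $f$ is $(l_1,\alpha_1,l_2,\alpha_2,h,\beta)$-Hölder continuous on $K(U)\times K(U)\times V$.*

*Put $N:=\{\lambda\in U:\|\lambda-\lambda_0\|<1/2\}$, $\rho:=\operatorname{diam}K(\lambda_0)+2m$ and $\delta:=\min\{1,\alpha_1,\alpha_2\}$. Then, for all $(\varepsilon_i,\lambda_i,\mu_i)\in[\bar\varepsilon,+\infty)\times N\times V$, $i=1,2$,*
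$$\mathcal H\big(S(\varepsilon_1,\lambda_1,\mu_1),S(\varepsilon_2,\lambda_2,\mu_2)\big)\le k_1|\varepsilon_1-\varepsilon_2|+k_2\|\mu_1-\mu_2\|^\beta+k_3\|\lambda_1-\lambda_2\|^{\alpha\delta}, \tag{2}$$
*where $k_1=2\rho/\bar\varepsilon$, $k_2=k_1h$ and $k_3=m+k_1(l_1m^{\alpha_1}+l_2m^{\alpha_2})$.*

**Proof.** Set
$$\sigma:=\bar\varepsilon/2,\qquad r:=m\|\lambda_1-\lambda_2\|^\alpha,\qquad \Delta:=|\varepsilon_1-\varepsilon_2|+l_1r^{\alpha_1}+l_2r^{\alpha_2}+h\|\mu_1-\mu_2\|^\beta .$$

Let $x_1\in S(\varepsilon_1,\lambda_1,\mu_1)$. By (i), choose $x_2\in K(\lambda_2)$ with $\|x_1-x_2\|\le r$. Given $y_2\in K(\lambda_2)$, choose likewise $y_1\in K(\lambda_1)$ with $\|y_1-y_2\|\le r$. By (iii) and the definition of $\Delta$,
$$\big[f(x_2,y_2,\mu_2)+(\varepsilon_2+\Delta)e\big]-\big[f(x_1,y_1,\mu_1)+\varepsilon_1e\big]\in C .$$
The second bracket is not in $-\operatorname{int}C$, so by (1) neither is the first. Hence $x_2\in S(\varepsilon_2+\Delta,\lambda_2,\mu_2)$.

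Since $\varepsilon_2-\sigma\ge\sigma>0$, there exists $z\in S(\varepsilon_2-\sigma,\lambda_2,\mu_2)$. The point $w:=(\sigma x_2+\Delta z)/(\sigma+\Delta)$ lies in $K(\lambda_2)$, and
$$(w,\varepsilon_2)=\frac{\sigma}{\sigma+\Delta}\,(x_2,\varepsilon_2+\Delta)+\frac{\Delta}{\sigma+\Delta}\,(z,\varepsilon_2-\sigma).$$
Applying (ii) for each $y\in K(\lambda_2)$ gives $w\in S(\varepsilon_2,\lambda_2,\mu_2)$. By (i), $\operatorname{diam}K(\lambda_2)\le\rho$, so
$$\|x_1-w\|\le\|x_1-x_2\|+\frac{\Delta}{\sigma+\Delta}\|x_2-z\|\le r+k_1\Delta .$$
As $\|\lambda_1-\lambda_2\|<1$ and $\alpha\delta=\min\{\alpha,\alpha\alpha_1,\alpha\alpha_2\}$, the number $r+k_1\Delta$ is at most the right-hand side of (2). Exchanging the indices $1$ and $2$ completes the proof. $\square$

The next statement is [7, Theorem 3.2] without its assumption (iv), that $f(x,\cdot,\mu)$ be $C$-convexlike. The statement in [7] leaves $\delta$ unspecified. The exponent reached in its proof is $\min\{\alpha,\alpha\alpha_1,\alpha\alpha_2\}$, which is our $\alpha\delta$.

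**Corollary 3.2.** *Suppose that for each $\xi\in B_e^*$ (one such $\xi$ suffices), the sets $S_\xi(\varepsilon,\lambda,\mu)$, $\varepsilon>0$, are nonempty for $(\lambda,\mu)$ near $(\lambda_0,\mu_0)$. Suppose also that*

*(i) $K$ is $m,\alpha$-Hölder continuous on $\Lambda$, or just on a neighborhood of $\lambda_0$;*

*(ii) for all $y\in K(\Lambda)$ and $\mu\in M$, the map $(x,\varepsilon)\mapsto f(x,y,\mu)+\varepsilon e$ is $C$-lower level quasiconcave on every convex subset of $K(\Lambda)\times(0,+\infty)$;*

*(iii) $f$ is $(l_1,\alpha_1,l_2,\alpha_2,h,\beta)$-Hölder continuous on $K(\Lambda)\times K(\Lambda)\times M$.*

*Then, for every $\bar\varepsilon>0$, there are open neighborhoods $N$ of $\lambda_0$ and $V$ of $\mu_0$ such that (2) holds on $[\bar\varepsilon,+\infty)\times N\times V$.*

**Proof.** If $v\in-\operatorname{int}C$, then $-v-te\in C$ for some $t>0$, whence $\langle\xi,v\rangle\le-t<0$. Therefore $S_\xi(\varepsilon,\lambda,\mu)\subset S(\varepsilon,\lambda,\mu)$. So $S(\bar\varepsilon/2,\lambda,\mu)\ne\emptyset$ near $(\lambda_0,\mu_0)$, and Theorem 3.1 applies with sufficiently small $U$ and $V$. $\square$

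**Remark 3.3.** In [7], the tolerance is lowered before a parameter is changed. The perturbation must then be small compared with the tolerance, which leads to the cases and partitions. Above, the tolerance is raised first, and the weight $\Delta/(\sigma+\Delta)$ lies in $[0,1)$ however large $\Delta$ is. Moreover, (ii) already says that the condition defining $S$ is preserved by convex combinations of pairs $(x,\varepsilon)$, so there is no need to estimate the sets $S_\xi$.

In fact, the corresponding estimate for $S_\xi$, stated as [7, Theorem 3.1], can fail.

**Example 3.4.** Take $X=\Lambda=M=\mathbb R$, $A=K(\lambda)=[0,2]$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $e=(1,1)$ and
$$f(x,y,\mu)=(-\min\{x,1\},\,0).$$
Then $0\in S_\xi(\varepsilon,\lambda,\mu)$ for all $\xi\in B_e^*$ and $\varepsilon\ge0$. Conditions (i) and (iii) hold with all constants and exponents equal to $1$. Condition (ii) holds because the second coordinate of $f+\varepsilon e$ is positive. Being independent of $y$, the map $f$ is also $C$-convexlike in $y$. Nevertheless, for $\xi=(1,0)$,
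$$S_\xi(\varepsilon,\lambda,\mu)=\begin{cases}[0,\varepsilon],&0\le\varepsilon<1,\\ [0,2],&\varepsilon\ge1.\end{cases}$$
This map jumps at $\varepsilon=1$, contradicting [7, Theorem 3.1] with $\bar\varepsilon=1/2$.

The error lies in [7, Lemma 2.6], which asserts that $\{(x,\varepsilon):\langle\xi,f(x,y,\mu)\rangle+\varepsilon\ge0\}$ is convex. Here this set contains $(0,1/2)$ and $(2,1)$ but not their midpoint. The proof of [7, Theorem 3.2] depends on both statements, whereas Corollary 3.2 uses neither.

The next example shows that the exponents in (2) are optimal.

**Example 3.5.** Let $\alpha,\alpha_1,\alpha_2,\beta\in(0,1]$. Take $X=\mathbb R^2$ with the $\ell^1$ norm, $A=[0,+\infty)\times[0,1]$, $Y=\Lambda=M=\mathbb R$, $C=\mathbb R_+$, $e=1$, and
$$K(\lambda)=\{|\lambda|^\alpha\}\times[0,1],\qquad f\big((u,s),(v,t),\mu\big)=u^{\alpha_1}+v^{\alpha_2}+|\mu|^\beta-s.$$
Conditions (i) and (iii) hold with $m=l_1=l_2=h=1$, and (ii) holds because $f$ is concave in $(u,s)$. We have
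$$S(\varepsilon,\lambda,\mu)=\{|\lambda|^\alpha\}\times\big[0,\min\{1,\ \varepsilon+|\lambda|^{\alpha\alpha_1}+|\lambda|^{\alpha\alpha_2}+|\mu|^\beta\}\big].$$
Thus, for small $\tau\ge0$, $|\lambda|$ and $|\mu|$,
$$\mathcal H\big(S(\tfrac12+\tau,\lambda,\mu),S(\tfrac12,0,0)\big)=\tau+|\mu|^\beta+|\lambda|^\alpha+|\lambda|^{\alpha\alpha_1}+|\lambda|^{\alpha\alpha_2}.$$
Hence none of the exponents $1$, $\beta$ and $\alpha\delta$ can be increased.

**Example 3.6.** It is not enough to assume the inequality in (iii) near each point separately. Take $X=Y=\Lambda=M=\mathbb R$, $C=\mathbb R_+$, $e=1$, $A=K(\lambda)=(-1,3)$ and
$$f(x,y,\mu)=-x+\exp\Big(-\frac{|\mu|}{3-y}\Big).$$
This function is locally Lipschitz, so near each point it satisfies Definition 2.1(b) with constants $1$ and exponents $1/2$. It is affine in $x$ and, like every real function, $\mathbb R_+$-convexlike in $y$. The point $0$ is always an exact solution. However, $S(\frac12,\lambda,0)=(-1,\frac32]$, while $S(\frac12,\lambda,\mu)=(-1,\frac12]$ for every $\mu\ne0$.

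Finally, the estimate for $S_\xi$ is valid under concavity, the setting of [2, 3], with constants independent of $\xi$.

**Corollary 3.7.** *Let $\bar\varepsilon$, $U$, $V$ and $N$ be as in Theorem 3.1, and assume its conditions (i) and (iii). Suppose that $f(\cdot,y,\mu)$ is $C$-concave on $K(\lambda)$ for all $(\lambda,\mu)\in U\times V$ and $y\in K(\lambda)$. If $\xi\in B_e^*$ and $S_\xi(\bar\varepsilon/2,\lambda,\mu)\ne\emptyset$ on $U\times V$, then (2) holds for $S_\xi$ on $[\bar\varepsilon,+\infty)\times N\times V$, with the same constants.*

**Proof.** The function $(x,\varepsilon)\mapsto\langle\xi,f(x,y,\mu)\rangle+\varepsilon$ is concave, hence $\mathbb R_+$-lower level quasiconcave. Since $\xi\ge0$ on $C$ and $\langle\xi,e\rangle=1$, the function $\langle\xi,f\rangle$ satisfies (iii) with the same constants as $f$. Apply Theorem 3.1 with $(\mathbb R,\mathbb R_+,1,\langle\xi,f\rangle)$ in place of $(Y,C,e,f)$. $\square$

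## LIST OF ABBREVIATIONS

WEP: weak vector equilibrium problem.
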